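# Spectral distribution of ALIF matrices: a criterion for long Lipschitz filters and nearly optimal rates for bounded lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Local Iterative Filtering (ALIF) method decomposes a signal by repeatedly subtracting a moving average whose length varies from point to point. Barbarino and Cicone found the asymptotic spectral distribution of its non-Hermitian iteration matrices when the length, measured in samples, is a fixed function producing Riemann-integrable coefficients.

We replace their theorem by an inequality valid for every filter, every matrix size and every choice of lengths $L_i$, and we prove two sharper results. First, for Lipschitz filters that are positive at the origin, and lengths above a constant depending on the filter, we give a necessary and sufficient condition on the lengths for the distribution formula to hold with error $o(\sum_i1/L_i)$. The lengths may grow with the size $n$ at any speed. Second, for lengths bounded above and away from zero, the normalized error on Lipschitz test functions is $O(n^{-1}\log^3n)$ for coefficients of bounded variation and $O(n^{-\alpha}\log^3n)$ for $\alpha$-Hölder coefficients. Both rates are optimal up to the logarithmic factor.

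## 1 Introduction

Many methods for the analysis of nonstationary signals descend from the Empirical Mode Decomposition [11], which isolates an oscillatory component by subtracting a local mean again and again. In Iterative Filtering [14] this mean is a convolution with a fixed filter. The ALIF method [8] lets the length of the filter follow the signal, so that chirps can be extracted. Its iteration matrix is then neither Toeplitz nor normal.

Cicone, Garoni and Serra-Capizzano [7] computed the asymptotic eigenvalue distribution of this matrix for step or continuous data, using Generalized Locally Toeplitz (GLT) sequences. They conjectured that Riemann-integrable coefficients suffice, and this is the main theorem of Barbarino and Cicone [2]. That theorem leaves two things undecided. It keeps the number of samples under the filter independent of $n$, so it does not cover filters that lengthen with the record. It also gives no estimate of the error.

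The ALIF matrices are close to the variable-coefficient Toeplitz matrices of Kac, Murdock and Szegő [12], surveyed in [5]. Bourget and McMillen [6] proved limit theorems for such matrices under a condition of vanishing mean variation. Noël [15] treated piecewise Hölder symbols after a random perturbation. Shapiro [16, Theorem 1.3] bounded the logarithmic potentials of the limit measures for banded symbols with continuous, piecewise analytic coefficients. These theorems describe the limit after normalization by $n$. For constant coefficients, error estimates are given in [1, 18]. We are not aware of an earlier necessary and sufficient condition on the lengths, or of a nearly optimal rate on Lipschitz test functions for general band matrices with rough variable coefficients.

The paper is arranged as follows. Section 2 collects the tools, and Section 3 describes the ALIF matrix and poses two questions. In Section 4 we prove an inequality for arbitrary lengths (Theorem 4.1), which implies the theorem of [2]. We then characterize the admissible lengths, for Lipschitz filters positive at the origin and lengths above a threshold (Theorem 4.3). In Section 5 we prove an error estimate for band matrices (Theorem 5.1) and deduce the rates for ALIF with lengths bounded above and away from zero (Theorem 5.2). The technical lemmata are proved in Appendix A.

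## 2 Spectral analysis tools

For a matrix $A$, $\|A\|_q$ is the Schatten $q$-norm and $\|A\|$ is the spectral norm. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$.

### 2.1 Spectral distributions and transport distances

To an $n\times n$ matrix $A$ we attach the measures
$$\mu_A=\sum_j\delta_{\lambda_j(A)},\qquad \mu_A^\sigma=\sum_j\delta_{\sigma_j(A)} .$$
They have mass $n$. For a measurable $\kappa$ on $[0,1]\times[-\pi,\pi]$, the notation $\{A_n\}_n\sim_\lambda\kappa$ means
$$\frac1n\int F\,d\mu_{A_n}\to\frac1{2\pi}\int_0^1\!\!\int_{-\pi}^{\pi}F(\kappa(x,\theta))\,d\theta\,dx\qquad\text{for all }F\in C_c(\mathbb C).$$
The notation $\{A_n\}_n\sim_\sigma\kappa$ means the same with $\mu^\sigma_{A_n}$ and $|\kappa|$. We write $\nu^\sigma$ for the image of a measure $\nu$ under $z\mapsto|z|$.

For compactly supported positive measures of equal mass and $q=1,2$, the Wasserstein distance is
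$$W_q(\mu,\nu)=\inf_\gamma\Big(\int|z-z'|^q\,d\gamma\Big)^{1/q},$$
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. We do not normalize the mass, so $W_1\le\sqrt n\,W_2$ for measures of mass $n$. By Kantorovich duality, $W_1(\mu,\nu)$ is the supremum of $\int F\,d(\mu-\nu)$ over real 1-Lipschitz functions $F$.

### 2.2 Perturbation inequalities

We use three classical inequalities; see [4], and [13] for the last one.

* **Schur.** $\sum_j|\lambda_j(A)|^2\le\|A\|_2^2$.
* **Mirsky.** $W_q(\mu^\sigma_A,\mu_B^\sigma)\le\|A-B\|_q$ for $q=1,2$.
* **Kahan.** If $H$ is Hermitian and $A$ is arbitrary, then $W_2(\mu_A,\mu_H)\le\sqrt2\,\|A-H\|_2$.

### 2.3 GLT sequences

Let $D_n(a)=\operatorname{diag}(a(i/n))_{i=1}^n$, and let $T_n(f)$ be the Toeplitz matrix generated by $f$. We need only the following properties of the relation $\sim_{GLT}$, proved in [10].

* **GLT 1.** If $\{A_n\}_n\sim_{GLT}\kappa$, then $\{A_n\}_n\sim_\sigma\kappa$.
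* **GLT 2.** A finite sum $\sum_lD_n(a_l)T_n(f_l)$, with $a_l$ Riemann-integrable and $f_l\in L^1$, has GLT symbol $\sum_la_l(x)f_l(\theta)$.
* **GLT 3.** Let $\{B_{n,m}\}_n\sim_{GLT}\kappa_m$, with $\kappa_m\to\kappa$ in measure. Suppose $\lim_m\limsup_n e_{n,m}/n=0$, where $e_{n,m}$ is either $\|A_n-B_{n,m}\|_2^2$ or $\operatorname{rank}(A_n-B_{n,m})$. Then $\{A_n\}_n\sim_{GLT}\kappa$.

## 3 The ALIF method

### 3.1 Terminology

A *filter* is a bounded measurable function $k\ge0$ that is even, vanishes outside $[-1,1]$ and has integral 1. For a length $L>0$ put
$$r_L(p)=\frac{k(p/L)}L\quad(p\in\mathbb Z),\qquad \kappa_L(\theta)=\sum_pr_L(p)e^{\mathrm ip\theta}\in\mathbb R .$$
Since $r_L(p)=0$ for $|p|>L$, we have
$$r_L(p)\le\frac{\|k\|_\infty}{|p|}\quad(p\ne0),\qquad \sum_p|p|\,r_L(p)^2\le2\|k\|_\infty^2, \tag{1}$$
and, when $L\ge1$,
$$\|r_L\|_{\ell^1}\le3\|k\|_\infty,\qquad \|r_L\|_{\ell^2}^2\le3\|k\|_\infty^2/L . \tag{2}$$
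A vector has *$s$ steps* if its indices can be split into $s$ intervals on each of which it is constant.

### 3.2 The Discrete ALIF matrix

Given positive lengths $L_0,\dots,L_{n-1}$, which may depend on $n$ in any way, the inner loop of ALIF iterates $\mathbf g\mapsto(I_n-K_n)\mathbf g$, where
$$K_n=\big[r_{L_i}(i-j)\big]_{i,j=0}^{n-1}.$$
Freezing the length at each row predicts the eigenvalue distribution $\nu_n$ defined by
$$\int F\,d\nu_n=\sum_{i=0}^{n-1}\frac1{2\pi}\int_{-\pi}^\pi F(\kappa_{L_i}(\theta))\,d\theta .$$
Put $N_n=\sum_i1/L_i$. If all $L_i\ge1$, then by (2) and the row-sum bound, $\mu_{K_n}$ and $\nu_n$ are supported in $|z|\le3\|k\|_\infty$. Schur's inequality and Parseval's identity give
$$\int|z|^2d\mu_{K_n}\le\|K_n\|_2^2\le\int z^2\,d\nu_n\le3\|k\|_\infty^2N_n . \tag{3}$$
Thus only $O(N_n)$ eigenvalues lie outside a fixed neighbourhood of $0$. A distribution formula describes them only if its error is $o(N_n)$. For long filters this is much smaller than $o(n)$.

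### 3.3 Questions

In the setting of [2] there is a single function $L$ on $[0,1]$, and
$$L_i=L(x_i),\quad x_i=\frac i{n-1},\qquad f_p(x)=r_{L(x)}(p),\qquad\kappa(x,\theta)=\kappa_{L(x)}(\theta). \tag{4}$$

**Theorem 3.1** ([2, Theorem 4.1]). *In the setting (4), if every $f_p$ is Riemann-integrable, then $\{K_n\}_n\sim_{GLT,\sigma,\lambda}\kappa$.*

It is remarked in [2] that continuity almost everywhere is enough.

**Question 1.** For which lengths does $\nu_n$ describe the eigenvalues of $K_n$ with error $o(N_n)$?

**Question 2.** How large is the error in Theorem 3.1?

## 4 Question 1

We start with an inequality that requires no regularity. Freezing the coefficients on blocks goes back to Tilli [17], and comparison with a Hermitian matrix in the Frobenius norm is the method of [2, 3]. The point here is that, by (1), each block costs a constant that does not depend on the length of the filter.

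**Theorem 4.1.** *Let $k$ be a filter, and let $(L_i)$ and $(\tilde L_i)$ be positive vectors of size $n$, the second with $s$ steps. Put $E=\sum_i\|r_{L_i}-r_{\tilde L_i}\|_{\ell^2}^2$. Then*
$$\max\big\{W_2(\mu_{K_n},\nu_n)^2,\ W_2(\mu^\sigma_{K_n},\nu_n^\sigma)^2\big\}\le14\,\big(E+s\|k\|_\infty^2\big).$$

*Proof.* Let $\tilde K_n$ and $\tilde\nu_n$ correspond to $(\tilde L_i)$. Then $\|K_n-\tilde K_n\|_2^2\le E$. Coupling $\kappa_{L_i}(\theta)$ with $\kappa_{\tilde L_i}(\theta)$ gives $W_2(\nu_n,\tilde\nu_n)^2\le E$.

Consider a step of $m$ indices on which $\tilde L_i=L$. For $t\in[0,2\pi]$ form the twisted circulant
$$\sum_{q\in\mathbb Z}e^{\mathrm iqt}B_q,\qquad B_q=[r_L(i-j+qm)]_{i,j=0}^{m-1}.$$
It is Hermitian because $B_q^T=B_{-q}$. For $\theta=(t+2\pi l)/m$ with $0\le l<m$, it has the eigenvector $(e^{-\mathrm ij\theta})_j$ with eigenvalue $\kappa_L(\theta)$. Let $H(t)$ be the direct sum of these matrices over the steps. The mean of $\mu_{H(t)}$ over $t$ is exactly $\tilde\nu_n$.

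The diagonal block of $\tilde K_n$ on this step is $B_0$, and by (1)
$$\sum_{q\ne0}\|B_q\|_2^2=\sum_{0\le i<m}\ \sum_{j\notin[0,m)}r_L(i-j)^2=\sum_p\min(|p|,m)\,r_L(p)^2\le2\|k\|_\infty^2 .$$
The same quantity bounds the sum of the squared entries of $\tilde K_n$ in these rows outside the diagonal block. Hence the mean of $\|\tilde K_n-H(t)\|_2^2$ is at most $4s\|k\|_\infty^2$.

Apply Kahan's inequality to $K_n$ and $H(t)$, and average the resulting couplings over $t$. This gives
$$W_2(\mu_{K_n},\nu_n)\le\sqrt2\big(\sqrt E+2\|k\|_\infty\sqrt s\big)+\sqrt E .$$
The first bound follows from the Cauchy–Schwarz inequality, since $(1+\sqrt2)^2+8<14$. For the singular values, use Mirsky's inequality in place of Kahan's. ∎

**Corollary 4.2.** *Let $k$ be a filter, and define $f_{p,n}(x)=r_{L_i}(p)$ for $x\in[i/n,(i+1)/n)$. Suppose that for each $p$ the functions $f_{p,n}$ converge in measure to a real function $f_p$. Then*
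$$\{K_n\}_n\sim_{GLT,\sigma,\lambda}\kappa:=\sum_pf_p(x)e^{\mathrm ip\theta},$$
*where the sum over $p\neq0$ converges in $L^2$.*

In the setting (4) we have $x_i\in[i/n,(i+1)/n]$, so $f_{p,n}\to f_p$ at every point of continuity of $f_p$. The corollary therefore contains Theorem 3.1 and the remark following it.

*Proof.* Assume first that the $f_{0,n}$ are uniformly bounded. By (1) and dominated convergence, $(f_{p,n})_p\to g:=(f_p)_p$ in $L^2([0,1];\ell^2)$. In particular $\nu_n/n$ converges weakly to the distribution of $\kappa$.

Choose $\ell^2$-valued functions $g_m$, constant on $m$ equal subintervals, with $g_m\to g$ in $L^2$. Then
$$e_{n,m}=\sum_i\big\|r_{L_i}-g_m\big(\tfrac{i+1}n\big)\big\|_{\ell^2}^2\qquad\text{satisfies}\qquad\lim_m\lim_n\frac{e_{n,m}}n=0 .$$
The matrix $B_{n,m}=[g_m(\frac{i+1}n)(i-j)]_{i,j}$ has the form in GLT 2, and $\|K_n-B_{n,m}\|_2^2\le e_{n,m}$. So GLT 3 and GLT 1 give the GLT symbol and the singular value distribution.

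On each step of $g_m$, let $\tilde L$ be the length $L_i$ from that step for which $r_{L_i}$ is closest to the value of $g_m$. Then $E\le4e_{n,m}$ and $s\le m$. Theorem 4.1 yields $W_2(\mu_{K_n},\nu_n)^2=o(n)$, and the eigenvalue distribution follows.

In general, replace $L_i$ by $\max(L_i,\eta)$, with $0<\eta<1$. This truncates $f_{0,n}$ at height $k(0)/\eta$ and leaves the other $f_{p,n}$ unchanged. The rows that change have only a diagonal entry. Their number therefore bounds both the rank of the change and the number of eigenvalues that change. The upper limit of their proportion tends to $0$ with $\eta$, and the truncated symbols tend to $\kappa$ in measure. Letting $\eta\to0$ and using GLT 3 and GLT 1 proves all three assertions. ∎

We now turn to a converse. Let the filter $k$ be Lipschitz on $\mathbb R$, with $k(0)>0$. The derivative of $uk(u)$ is at least $k(0)-2u\operatorname{Lip}(k)$ almost everywhere on $u\ge0$. So there are $u_0\in(0,1]$ and $c_0>0$ with
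$$uk(u)-vk(v)\ge c_0(u-v)\qquad(0\le v\le u\le u_0). \tag{5}$$
For the triangular filter $(1-|y|)_+$, any $u_0<1/2$ will do.

**Theorem 4.3.** *Let $k$ be a Lipschitz filter with $k(0)>0$, let $u_0$ be as in (5), and suppose $L_i\ge1/u_0$ for all $i$ and $n$. The following are equivalent as $n\to\infty$.*

* *(a) $\int F\,d(\mu_{K_n}-\nu_n)=o(N_n)$ for every continuous $F$ with compact support in $\mathbb C\setminus\{0\}$.*
* *(b) $W_2(\mu_{K_n},\nu_n)^2=o(N_n)$.*
* *(c) There are positive vectors $(\tilde L_i)$ with $o(N_n)$ steps such that $\sum_i|1/L_i-1/\tilde L_i|=o(N_n)$.*

*When they hold, (a) and (b) also hold for $\mu_{K_n}^\sigma$ and $\nu_n^\sigma$.*

The number $N_n$ counts how many filter lengths fit in the record. So (c) says that the length is, on average, nearly constant over stretches much longer than itself. Some lower bound on the lengths is needed: if all $L_i<1$, then $K_n$ is diagonal and $\mu_{K_n}=\nu_n$, however the lengths oscillate.

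*Proof.* **(c) ⇒ (b).** We may assume $\tilde L_i\ge1$. The function $w\mapsto wk(pw)$ is Lipschitz, with constant at most $\|k\|_\infty+\operatorname{Lip}(k)$ for every $p$. By (2),
$$\|r_L-r_{L'}\|_{\ell^2}^2\le\|r_L-r_{L'}\|_{\ell^1}\|r_L-r_{L'}\|_{\ell^\infty}\le C\,|1/L-1/L'|\qquad(L,L'\ge1).$$
Now apply Theorem 4.1.

**(b) ⇒ (a).** If $F$ is also Lipschitz, then $|F(z)-F(z')|\le C_F(|z|+|z'|)|z-z'|$, because $F$ vanishes near $0$. By Cauchy–Schwarz and (3), the error is at most $C_F\sqrt{N_n}\,W_2(\mu_{K_n},\nu_n)=o(N_n)$. A general $F$ differs from such a function by at most $\varepsilon|z|^2$, and (3) controls the difference. These two steps apply equally to the singular values.

**(a) ⇒ (c).** We first show that
$$\Delta_n:=\int z^2\,d(\nu_n-\mu_{K_n})=o(N_n). \tag{6}$$
Multiplying $\kappa_L$ by $1-e^{\mathrm i\theta}$ and using that $k$ has bounded variation, we get
$$|\kappa_L(\theta)|\le\frac C{L|\theta|}\qquad(0<|\theta|\le\pi). \tag{7}$$
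Hence $\int_{|z|\le2\varepsilon}z^2\,d\nu_n\le C\varepsilon N_n$. Take a continuous cutoff $0\le\chi\le1$ with compact support in $\mathbb C\setminus\{0\}$, equal to 1 on $2\varepsilon\le|z|\le3\|k\|_\infty$. By (3), and by (a) applied to $\chi|z|^2$,
$$\int(1-\chi)|z|^2d\mu_{K_n}\le\int(1-\chi)z^2\,d\nu_n+o(N_n)\le C\varepsilon N_n+o(N_n).$$
Applying (a) to $\chi z^2$ now gives $|\Delta_n|\le C\varepsilon N_n+o(N_n)$ for every $\varepsilon>0$, which is (6).

Put $w_i=1/L_i$ for $0\le i<n$ and $w_i=0$ for all other integers. Let $\mathcal K_{ij}=w_ik((i-j)w_i)$ for $i,j\in\mathbb Z$. Then $\int z^2d\nu_n=\sum\mathcal K_{ij}^2$ and $\operatorname{tr}K_n^2=\sum\mathcal K_{ij}\mathcal K_{ji}$. Therefore
$$\Delta_n=\sum_{i<j}(\mathcal K_{ij}-\mathcal K_{ji})^2\ \ge\ c_0^2\sum_{\substack{w_j<w_i\\ |i-j|w_i\le u_0}}(w_i-w_j)^2, \tag{8}$$
where we used (5) with $u=|i-j|w_i$ and $v=|i-j|w_j$. The last sum is $o(N_n)$ by (6), and Lemma A.2 turns this into (c). ∎

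For long filters, the limit no longer depends on the profile of the lengths. Let $\hat k(\xi)=\int k(y)e^{\mathrm iy\xi}\,dy$.

**Corollary 4.4.** *Let $k$ be a Lipschitz filter with $k(0)>0$, and suppose $\min_iL_i\to\infty$. Then condition (c) holds if and only if*
$$\frac1{N_n}\sum_jF(\lambda_j(K_n))\to\frac1{2\pi}\int_{\mathbb R}F(\hat k(\xi))\,d\xi \tag{9}$$
*for every continuous $F$ with compact support in $\mathbb C\setminus\{0\}$. In particular, let $L_i=h_n\ell(x_i)$, where $h_n\to\infty$ and $1/\ell$ is positive and Riemann-integrable. Then (9) holds for all such $F$ if and only if $h_n=o(n)$.*

*Proof.* As $L\to\infty$, the Riemann sums $\kappa_L(\xi/L)$ tend to $\hat k(\xi)$. By (7), the functions $F(\kappa_L(\xi/L))$, $|\xi|\le\pi L$, vanish outside an interval independent of $L$. Dominated convergence gives $L\int_{-\pi}^\pi F(\kappa_L)\,d\theta\to\int_{\mathbb R}F(\hat k)\,d\xi$. So (9) is equivalent to (a).

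In the special case, $N_n\sim(n/h_n)\int_0^1dx/\ell(x)$. Condition (c) forces $N_n\to\infty$, that is, $h_n=o(n)$. Conversely, if $N_n\to\infty$, freeze $\ell$ on $\lceil\sqrt{N_n}\rceil$ equal subintervals. Darboux's criterion for $1/\ell$ gives (c). ∎

## 5 Question 2

Even for Lipschitz coefficients and bounded lengths, optimizing the number of equal steps in Theorem 4.1 gives a normalized error of only $O(n^{-1/3})$. To reach order $1/n$ we estimate the characteristic polynomial, using blocks that depend on the spectral parameter.

The general scheme, in which a determinant is bounded by transfer matrices in adapted norms and potential theory is then applied, is used without rates by Shapiro [16, Section 2]. The principle that a one-sided bound on a polynomial controls the distribution of its zeros is due to Erdős and Turán [9]. Our main ingredient is Lemma A.4. It allows the coefficients in one block to vary by a fixed fraction of the distance from the spectral parameter to a finite set, with no nondegeneracy assumption on the symbol.

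Fix $b\ge1$. For a Laurent polynomial $a(z)=\sum_{|q|\le b}\hat a(q)z^q$, and likewise for an ordinary polynomial, $\|a\|$ denotes the sum of the moduli of the coefficients. For a function $f$ on the unit circle, put $\mathfrak m(f)=\frac1{2\pi}\int_{-\pi}^\pi\log|f(e^{\mathrm i\theta})|\,d\theta$.

**Theorem 5.1.** *Let $a_0,\dots,a_{n-1}$ be Laurent polynomials as above, with $\|a_i\|\le M$, and let $A=[\hat a_i(j-i)]_{i,j=0}^{n-1}$. Let $\nu$ be the sum over $i$ of the distributions of $\Re a_i(e^{\mathrm i\theta})$ under $d\theta/2\pi$. If*
$$1+\sum_{i=0}^{n-2}\|a_{i+1}-a_i\|+\sum_{i=0}^{n-1}\max_{|z|=1}|\Im a_i(z)|\le n\tau, \tag{10}$$
*then $W_1(\mu_A,\nu)\le Cn\tau\log^3(e+1/\tau)$, where $C$ depends only on $b$ and $M$.*

*Proof.* Since $W_1(\mu_A,\nu)\le2Mn$ and $n\tau\ge1$, we may assume $\tau<1$ and $n\ge2b$. By continuity, we may assume that all $\hat a_i(b)$ are nonzero. After division by a constant, we thus have
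$$\hat a_i(b)\ne0,\qquad\|a_i\|\le\tfrac12\,4^{-b}. \tag{11}$$
In particular $\mu_A$ and $\nu$ are supported in $|z|\le1/2$. Put $\Lambda=\log(e+1/\tau)$ and $\delta_i=\|a_{i+1}-a_i\|$. Write $\langle\cdot\rangle$ for the mean over $t\in[0,\pi]$.

Each $z$ with $|z|\le1/2$ can be written as $z=\cos(\varphi\pm\mathrm i\beta)$, with $\varphi=\varphi(z)\in[\pi/3,2\pi/3]$ and $\beta=\beta(z)\ge0$. Then $\beta\le2|\Im z|$ and $|z-\cos\varphi|\le C\beta$. For a suitable $\zeta=e^{-\beta\pm\mathrm i\varphi}$ we have $z-\cos t=(1-\zeta e^{\mathrm it})(1-\zeta e^{-\mathrm it})/(2\zeta)$. This gives the Fourier expansion
$$\log|z-\cos t|=\beta-\log2-2\sum_{m\ge1}\frac{e^{-m\beta}}m\cos m\varphi\,\cos mt . \tag{12}$$

*Step 1: an $L^1$ bound for the potential.* Let
$$U(t)=\int\log|z-\cos t|\,d(\mu_A-\nu)(z)=\log|\det(A-\cos t)|-\sum_i\mathfrak m(\Re a_i-\cos t).$$
By Lemma A.5, for almost every $t$,
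$$U(t)\le\sum_i\big[\mathfrak m(a_i-\cos t)-\mathfrak m(\Re a_i-\cos t)\big]+C\Lambda\Big(1+\sum_{i=0}^{n-2}\min\Big\{1,\frac{\delta_i+\tau}{d_i(\cos t)}\Big\}\Big).$$
Here $d_i$ is the distance to a set of at most $2b+1$ points in $|z|\le1/2$.

Each square bracket is nonnegative. By (12), its mean over $t$ equals the mean over $\theta$ of $\beta(a_i(e^{\mathrm i\theta}))$, which is at most $2\max|\Im a_i|$. Moreover, for $|z|\le1/2$ and $x\ge\tau$, direct integration gives
$$\Big\langle\min\Big\{1,\frac x{|\cos t-z|}\Big\}\Big\rangle\le Cx\log(e+1/x)\le Cx\Lambda .$$
So (10) yields $\langle U_+\rangle\le Cn\tau\Lambda^2$.

Since $\nu$ is supported on the real line, (12) also gives $\langle U\rangle=\int\beta\,d\mu_A\ge0$. Therefore $\langle U_-\rangle\le\langle U_+\rangle$, and
$$\int\beta\,d\mu_A\le\langle|U|\rangle\le Cn\tau\Lambda^2 . \tag{13}$$

*Step 2: Lipschitz test functions.* Let $F$ be real and 1-Lipschitz on $\mathbb C$. Expand $g(\varphi)=F(\cos\varphi)=\sum_{m\ge0}g_m\cos m\varphi$, and let $g(\varphi,y)=\sum_mg_me^{-my}\cos m\varphi$ be its Poisson extension. Up to sign, $\partial_yg$ is the convolution of $g'$ with the conjugate Poisson kernel $\sin\varphi/(\cosh y-\cos\varphi)$. Since $|g'|\le1$,
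$$|\partial_yg(\varphi,y)|\le\tfrac2\pi\log\coth(y/2)\le C\log(e+1/y). \tag{14}$$
Define $G(z)=g(\varphi(z),\beta(z)+\tau)$. Integrating (14) in $y$ shows that $|F(z)-G(z)|\le C(\beta(z)+\tau)\Lambda$. By (13),
$$\int|F-G|\,d(\mu_A+\nu)\le Cn\tau\Lambda^3 .$$
For $m\ge1$, (12) gives $\int e^{-m\beta}\cos m\varphi\,d(\mu_A-\nu)=-m\langle U\cos mt\rangle$. The two measures have equal mass, so
$$\int G\,d(\mu_A-\nu)=-\sum_{m\ge1}mg_me^{-m\tau}\langle U\cos mt\rangle=\big\langle U(t)\,\partial_yg(t,\tau)\big\rangle .$$
By (13) and (14), this is also $O(n\tau\Lambda^3)$. Kantorovich duality completes the proof. ∎

**Theorem 5.2.** *Let $k$ be any filter, and let all lengths lie in a fixed interval $[L_-,L_+]\subset(0,\infty)$.*

*(i) Put $V_n=\sum_{i=0}^{n-2}\|r_{L_{i+1}}-r_{L_i}\|_{\ell^1}$. Then, with $C$ depending only on $\|k\|_\infty$ and $L_\pm$,*
$$W_1(\mu_{K_n},\nu_n)+W_1(\mu_{K_n}^\sigma,\nu_n^\sigma)\le C(1+V_n)\log^3\Big(e+\frac n{1+V_n}\Big).$$

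*(ii) In the setting (4), suppose either that all $f_p$ are $\alpha$-Hölder with $0<\alpha\le1$, or that all $f_p$ have bounded variation, in which case put $\alpha=1$. Then for every $n\ge2$ and every 1-Lipschitz $F:\mathbb C\to\mathbb R$,*
$$\Big|\frac1n\sum_jF(\lambda_j(K_n))-\frac1{2\pi}\int_0^1\!\!\int_{-\pi}^\pi F(\kappa(x,\theta))\,d\theta\,dx\Big|\le C\,\frac{\log^3n}{n^\alpha}, \tag{15}$$
*with $C$ depending only on $k$ and $L$. The same bound holds for the singular values and $|\kappa|$.*

When $k$ is Lipschitz, the hypothesis of (ii) follows from the same hypothesis on $L$.

*Proof.* (i) Take $b=\lceil L_+\rceil$ and regard $\kappa_{L_i}$ as a Laurent polynomial in $e^{\mathrm i\theta}$. The eigenvalue bound is Theorem 5.1 with $a_i=\kappa_{L_i}$ and $n\tau=1+V_n$.

For the singular values, extend $(L_i)$ by constants beyond both ends. The Hermitian matrix $H=(K_n+K_n^T)/2$ has the form in Theorem 5.1, with
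$$\hat a_i(q)=\tfrac12\big(r_{L_i}(q)+r_{L_{i+q}}(q)\big),\qquad\sum_i\|a_i-\kappa_{L_i}\|\le CV_n .$$
So (10) holds with $n\tau=C(1+V_n)$, and the corresponding measure $\nu$ satisfies $W_1(\nu,\nu_n)\le CV_n$. This gives the required bound for $W_1(\mu_H,\nu_n)$, hence for $W_1(\mu^\sigma_H,\nu^\sigma_n)$. The trace norm is at most the sum of the moduli of the entries, so $\|K_n-H\|_1\le CV_n$. Mirsky's inequality concludes the argument.

(ii) Only finitely many $f_p$ are nonzero, so $V_n\le Cn^{1-\alpha}$. Replacing $\kappa(x,\theta)$ by $\kappa(x_i,\theta)$ on $[i/n,(i+1)/n]$ turns the integral in (15) into $\frac1n\int F\,d\nu_n$. The error made is at most
$$\frac1n\sum_{i,p}\operatorname*{osc}_{[i/n,(i+1)/n]}f_p\le Cn^{-\alpha}.$$
Now apply (i). ∎

**Proposition 5.3.** *Let $k$ be a Lipschitz filter with $k(0)>0$. The eigenvalue bounds in Theorem 5.2 are optimal up to the logarithmic factor, in the following sense.*

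1. *For all $n$ and $1\le s\le n$, there are lengths in $\{1/u_0,2/u_0\}$ with $cs\le1+V_n\le Cs$ and $W_1(\mu_{K_n},\nu_n)\ge cs$.*
2. *For each $\alpha\in(0,1]$, there are a positive $\alpha$-Hölder function $L$ and a 1-Lipschitz $F$ such that the left side of (15) is at least $cn^{-\alpha}$ for infinitely many $n$.*

*Proof.* Let the lengths switch exactly $s-1$ times between the two values. The pairs of adjacent integers in (8), including the pairs at the two ends, give $\Delta_n\ge cs$. Since $\Re z^2$ is Lipschitz on $|z|\le3\|k\|_\infty$, we have $\Delta_n\le CW_1(\mu_{K_n},\nu_n)$. This proves part 1. The case $s=1$, where $L$ is constant, proves part 2 for $\alpha=1$.

For $\alpha<1$, fix any $\varepsilon>0$ and take the $\alpha$-Hölder Weierstrass function
$$\frac1{L(x)}=\varepsilon\Big(1+\sum_{m\ge0}2^{-m\alpha}\big(1+\cos(2^{m+1}\pi x)\big)\Big).$$
If $n-1=2^J$, then $\sum_i\cos(2^{m+1}\pi x_i)$ equals $1$ for $m<J$ and $n$ for $m\ge J$. For $F=\Re z$, the error in (15) is therefore
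$$k(0)\Big(\frac1n\sum_i\frac1{L(x_i)}-\int_0^1\frac{dx}{L(x)}\Big)\ge k(0)\,\varepsilon\,n^{-\alpha}.\qquad ∎$$

## 6 Conclusions

The theorem of Barbarino and Cicone follows from an inequality that holds for every filter and all lengths. For Lipschitz filters with $k(0)>0$ and lengths at least $1/u_0$, the distribution formula holds with error $o(N_n)$ exactly when the reciprocal lengths are close to a vector with $o(N_n)$ steps. For lengths in a compact subinterval of $(0,\infty)$, the error is bounded by one plus the total variation of the rows, up to a logarithmic factor.

These results do not imply that the inner loop converges, since a single eigenvalue with $|1-\lambda|>1$ prevents this; see the counterexample in [2]. They do limit the number of such eigenvalues. Suppose $0\le\kappa\le2$ in Theorem 5.2(ii), with $\alpha=1$. Taking $F(z)=(|1-z|-1)_+$ shows that at most $C\varepsilon^{-1}\log^3n$ eigenvalues satisfy $|1-\lambda|\ge1+\varepsilon$.

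We do not know whether the logarithms can be removed, or whether Theorem 5.2(i) has a version uniform in $L_+$.

## A Appendix: Technical results

### A.1 Approximation by steps

**Lemma A.1.** *Attach a weight $\epsilon_i\in[0,\infty]$ to each link $(i,i+1)$ of a finite interval of integers, and let $\eta>0$. The interval can be split into at most $1+\sum_i\min(1,\epsilon_i/\eta)$ subintervals, in each of which the internal links have total weight at most $\eta$.*

*Proof.* Choose maximal subintervals from left to right. For each subinterval but the last, the internal links and the outgoing link together weigh more than $\eta$. They therefore contribute at least 1 to the sum. ∎

**Lemma A.2.** *For each $n$, let $0<w_i\le u_0$ for $0\le i<n$, and let $w_i=0$ for all other integers. Put $N=\sum_iw_i$, and let $D$ be the last sum in (8). If $D=o(N)$, then there are positive vectors $(\tilde w_i)_{i=0}^{n-1}$ with $o(N)$ steps such that $\sum_{i=0}^{n-1}|w_i-\tilde w_i|=o(N)$.*

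*Proof.* Set $w(x)=w_{\lfloor x\rfloor}$ and $\rho=u_0/2$. For $x\in[0,n)$ and an interval $J$, define
$$e(x)=\int_{|y-x|\le\rho/w(x)}(w(x)-w(y))_+\,dy,\qquad S(J)=\int_{J\cap[0,n)}w(x)e(x)\,dx,\qquad S=S(\mathbb R).$$
If $|y-x|\le\rho/w(x)$, then $|\lfloor x\rfloor-\lfloor y\rfloor|\le\max(1,2|x-y|)\le u_0/w(x)$. The integral of $w(x)^2$ over these pairs $(x,y)$ is $u_0N$. By Cauchy–Schwarz,
$$S\le\sqrt{u_0ND}=o(N).$$

Let $J$ be an interval, possibly unbounded, whose mass $m=\int_Jw$ is at most $\rho/2$. For $x\in J\cap[0,n)$, the window in the definition of $e(x)$ meets $J$ in length at least $\min(|J|,\rho/w(x))$. Hence
$$e(x)\ge\min\big(|J|w(x),\rho\big)-m . \tag{16}$$
Taking a half-line of mass $\min(N,\rho/2)$ gives $S\ge\frac\rho2\min(N,\rho/2)$. Since $S=o(N)$, it follows that $N\to\infty$.

Now let $J\subset[0,n]$, still of mass $0<m\le\rho/2$, and let $\bar w_J=m/|J|$. Wherever $w(x)>\bar w_J$, either case of the minimum in (16) gives $w(x)e(x)\ge m(w(x)-\bar w_J)$. Therefore
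$$\int_J|w-\bar w_J|=2\int_J(w-\bar w_J)_+\le\frac2m\,S(J). \tag{17}$$

For large $n$, split $[0,n]$ into consecutive intervals $J_h$ of equal mass $m\in[\rho/8,\rho/4]$. Put $\epsilon_h=S(J_h\cup J_{h+1})$, and let $v$ be the mean of $w$ on this union. By (17) on the union, both $v|J_h|$ and $v|J_{h+1}|$ differ from $m$ by at most $\epsilon_h/m$. If $\epsilon_h\le m^2/2$, it follows that
$$\big|\log(\bar w_{J_{h+1}}/\bar w_{J_h})\big|\le C\epsilon_h .$$

Apply Lemma A.1 with $\eta=\sqrt{S/N}$, which tends to 0. The intervals $J_h$ are gathered into at most $1+2S/\eta=o(N)$ groups. Within a group, any two means have ratio $1+O(\eta)$. On each group let $\tilde w$ be the mean of its first interval. By (17),
$$\int_0^n|w-\tilde w|\le CS+C\eta N=o(N).$$
This integral is the mean over $t\in[0,1)$ of $\sum_i|w_i-\tilde w(i+t)|$. Choose $t$ for which the sum is at most its mean, and set $\tilde w_i=\tilde w(i+t)$. ∎

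### A.2 Zeros of Laurent polynomials

From now on, constants depend only on $b$. For a Laurent polynomial $a$ with $\hat a(b)\ne0$, let
$$\Sigma(a)=\{\hat a(0)\}\cup\{a(\zeta):\ a'(\zeta)=0,\ 1/4\le|\zeta|\le4\}.$$
This set has at most $2b+1$ points. If $a$ satisfies (11), it lies in $|z|\le1/2$.

**Lemma A.3.** *Let $d=\operatorname{dist}(\lambda,\Sigma(a))>0$ and $P(z)=z^b(a(z)-\lambda)$. There is a family of at most $2b+2$ disjoint closed regions, consisting of*
$$D_-=\{|z|\le\rho_-\},\qquad D_+=\{|z|\ge\rho_+\},\qquad\rho_-\in[\tfrac14,\tfrac12],\quad\rho_+\in[2,4],$$
*and of small discs, with the following properties.*

1. *Every zero of $P$ lies in one of the regions. Each small disc contains exactly one zero, counted with multiplicity.*
2. *The distance between two regions is at least $c$ times the larger of the radii of their boundary circles.*
3. *$|P|\ge cd$ on every boundary circle.*

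*Proof.* Put $\eta=1/(32b)$. If $|z|\le4$ and $|z-\zeta|\ge\eta$, then $|z-\zeta|\ge c(1+|\zeta|)$. By factorization, every polynomial $Q$ of degree at most $2b$ therefore satisfies
$$|Q(z)|\ge c\|Q\|\qquad\text{if }|z|\le4\text{ and }z\text{ is at distance at least }\eta\text{ from the zeros of }Q. \tag{18}$$

The radii within $\eta$ of the modulus of some zero of $P$ have total measure at most $4b\eta=1/8$. Choose $\rho_\pm$ outside this set. On the two circles, (18) gives $|P|\ge c\|P\|\ge c|\hat a(0)-\lambda|\ge cd$.

Let $z_0$ be a zero of $P$ between the two circles. Let $Q(z)=z^{b+1}a'(z)$, a polynomial of degree $2b$. Let $s$ be the minimum of $\eta$ and the distance from $z_0$ to the zeros of $Q$. Then $s>0$ because $d>0$, and the disc $|z-z_0|\le s$ lies in $\rho_-\le|z|\le\rho_+$. We have
$$\frac{a'(z)}{a'(z_0)}=\Big(\frac{z_0}z\Big)^{b+1}\prod_{Q(\zeta)=0}\Big(1+\frac{z-z_0}{z_0-\zeta}\Big).$$
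This ratio is bounded by $C$ for $|z-z_0|\le s$. For a small constant $c_1\le1/4$, it is within $1/2$ of 1 when $|z-z_0|\le4c_1s$. Integrating along segments,
$$|a(z)-\lambda|\ge\tfrac12|a'(z_0)|\,|z-z_0|\qquad(|z-z_0|\le4c_1s). \tag{19}$$
Attach to $z_0$ the disc of centre $z_0$ and radius $c_1s$. By (19), no other zero lies within four times this radius. The disc is also at distance at least $\eta/2$ from $D_\pm$. This proves properties 1 and 2.

For property 3 it suffices, by (19), to show that $s|a'(z_0)|\ge cd$. If $s<\eta$, there is a critical point $\zeta$ with $|\zeta-z_0|=s$, and
$$d\le|a(\zeta)-a(z_0)|\le Cs|a'(z_0)| .$$
If $s=\eta$, then (18) gives
$$|a'(z_0)|\ge c\|Q\|\ge c\|a-\hat a(0)\|\ge c|a(z_0)-\hat a(0)|\ge cd.\qquad ∎$$

### A.3 Determinants of band matrices

Let $a_0,\dots,a_{n-1}$ satisfy (11), and fix $\lambda\in[-1,1]$. Put
$$P_i=z^b(a_i-\lambda),\qquad\delta_i=\|a_{i+1}-a_i\|,\qquad d_i(\lambda)=\operatorname{dist}(\lambda,\Sigma(a_i)).$$
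Let $\mathcal V$ be the space of polynomials of degree less than $2b$, with the Euclidean norm $|\cdot|$ on the coefficients. Define the companion operator $S_if=zf\bmod P_i$ on $\mathcal V$, and let $\mathcal T_i=\hat a_i(b)\wedge^bS_i$. We recall that $\|\wedge^bS\|$ is the product of the $b$ largest singular values of $S$. Jensen's formula reads
$$e^{\mathfrak m(a_i-\lambda)}=|\hat a_i(b)|\prod_{P_i(\zeta)=0}\max(1,|\zeta|). \tag{20}$$

**Lemma A.4.** *There is $c_2>0$ with the following property. Let $I=\{l,\dots,l'\}$, and let $d=d_{i_*}(\lambda)>0$ for some $i_*\in I$. If $\sum_{l\le i<l'}\delta_i\le c_2d$, then*
$$\log\|\mathcal T_l\cdots\mathcal T_{l'}\|\le\sum_{i\in I}\mathfrak m(a_i-\lambda)+b\log(C/d).$$

*Proof.* Take the regions $D$ given by Lemma A.3 for $a_{i_*}$. On their boundaries, $|P_i-P_j|\le4^{2b}\|a_i-a_j\|$. If $c_2$ is small, then $|P_i-P_{i_*}|\le\frac12|P_{i_*}|$ there for every $i\in I$. By Rouché's theorem, properties 1 and 3 hold for every $P_i$, $i\in I$, with the same regions.

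*The adapted norms.* Let $\|\cdot\|_D$ be the norm of $L^2(\partial D,|dz|)$. For $f\in\mathcal V$, write $f/P_i=\sum_DR_D$, where $R_D$ is the sum of the principal parts at the poles in $D$. Define a Hilbert norm on $\mathcal V$ by
$$|f|_i^2=\sum_D\|R_D\|_D^2 .$$
On $\partial D$ we have $R_D=\Pi_D(f/P_i)$, where $\Pi_D$ is an orthogonal projection that does not depend on $i$. For a disc with centre $z_0$, it projects onto the negative powers of $z-z_0$. For $D_+$, it projects onto the nonnegative powers of $z$.

Outside $D$, the function $R_D$ is the Cauchy integral of its values on $\partial D$. By Cauchy–Schwarz and property 2, for $D'\neq D$,
$$\|R_D\|_{D'}\le\frac{\sqrt{|\partial D|\,|\partial D'|}}{2\pi\operatorname{dist}(D,D')}\,\|R_D\|_D\le C\|R_D\|_D .$$
Consequently
$$|f|_i^2\le\sum_D\|f/P_i\|_D^2\le C|f|_i^2 . \tag{21}$$
We have $|P_i|\ge cd$ on all the circles, and $|P_i|\le2$ on $\partial D_-$. So (21) gives
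$$c|f|\le|f|_i\le(C/d)|f| . \tag{22}$$
Next,
$$\frac f{P_i}-\frac f{P_{i+1}}=\frac f{P_{i+1}}\cdot\frac{P_{i+1}-P_i}{P_i},$$
and the last factor has modulus at most $C\delta_i/d$ on the circles. Applying the projections $\Pi_D$ and using (21), we obtain
$$|f|_i\le(1+C\delta_i/d)\,|f|_{i+1}. \tag{23}$$

*The operator $S_i$ in its own norm.* Let $\mathcal V_D$ consist of those $f$ for which $f/P_i$ has poles only in $D$. These subspaces form an orthogonal decomposition of $\mathcal V$ for $|\cdot|_i$. If $R=f/P_i$, then $\tilde R:=(S_if)/P_i$ equals $zR$ minus a constant. Hence each $\mathcal V_D$ is invariant under $S_i$, and the eigenvalues on it are the zeros of $P_i$ in $D$. There are three cases.

* On $\mathcal V_{D_-}$ we have $\tilde R=\Pi_{D_-}(zR)$. All singular values are at most $\rho_-<1$.
* On $\mathcal V_{D_+}$ we have $R=\Pi_{D_+}(\tilde R/z)$. All singular values are at least $\rho_+>1$, and their product is the product of the moduli of the zeros in $D_+$.
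* For a small disc, $\mathcal V_D$ has dimension one. The singular value is the modulus of the zero in $D$.

Thus $\prod_j\max(1,\sigma_j(S_i))=\prod_{P_i(\zeta)=0}\max(1,|\zeta|)$ in the norm $|\cdot|_i$. By (20), the norm of $\mathcal T_i$ induced by $|\cdot|_i$ is at most $e^{\mathfrak m(a_i-\lambda)}$.

*The product.* Pass from $|\cdot|$ to $|\cdot|_{l'}$, apply $\mathcal T_{l'}$, pass to $|\cdot|_{l'-1}$, and so on, returning to $|\cdot|$ at the end. An inequality with constant $\gamma$ between two Hilbert norms gives one with constant $\gamma^b$ on $\wedge^b\mathcal V$. By (22) and (23), the changes of norm cost at most
$$(C/d)^b\prod_{l\le i<l'}(1+C\delta_i/d)^b\le(C'/d)^b .\qquad ∎$$

**Lemma A.5.** *Let $A=[\hat a_i(j-i)]_{i,j=0}^{n-1}$ satisfy (11), with $n\ge2b$. For $0<\tau<1$ and $\lambda\in[-1,1]$,*
$$\log|\det(A-\lambda)|\le\sum_{i=0}^{n-1}\mathfrak m(a_i-\lambda)+C\log(e+1/\tau)\Big(1+\sum_{i=0}^{n-2}\min\Big\{1,\frac{\delta_i+\tau}{d_i(\lambda)}\Big\}\Big),$$
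*where the minimum is read as 1 if $d_i(\lambda)=0$.*

*Proof.* We first derive the standard transfer matrix bound
$$|\det(A-\lambda)|\le\|\mathcal T_0\cdots\mathcal T_{n-1}\| . \tag{24}$$
Let $\mathcal A$ be the $n\times(n+2b)$ matrix whose row $i$ lists the coefficients of $z^iP_i$. Its middle $n$ columns form $A-\lambda$. Its last $n$ columns form a lower triangular matrix $Y$ with diagonal entries $\hat a_i(b)$.

Write $Y^{-1}\mathcal A=[-X\ \ I_n]$. Then $X$ maps the first $2b$ entries of a vector $y\in\ker\mathcal A$ to the remaining ones. Moreover, $\det(A-\lambda)$ is $\pm\det Y$ times the minor of $X$ in its last $b$ rows and last $b$ columns. For $y\in\ker\mathcal A$, the transpose of $S_i$ maps $(y_i,\dots,y_{i+2b-1})$ to $(y_{i+1},\dots,y_{i+2b})$. So that minor is a $b\times b$ minor of $(S_0\cdots S_{n-1})^T$, which proves (24).

Apply Lemma A.1 with $\epsilon_i=(\delta_i+\tau)/d_i(\lambda)$ and $\eta=c_2$. By (24), it is enough to show that each resulting interval $I$ satisfies
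$$\log\Big\|\prod_{i\in I}\mathcal T_i\Big\|\le\sum_{i\in I}\mathfrak m(a_i-\lambda)+C\log(e+1/\tau).$$

Suppose $I=\{i\}$. All columns of $S_i$ but one are distinct coordinate vectors. Hence each entry of $\mathcal T_i$ is either zero or, up to sign, a coefficient of $P_i$. By (20) and Viète's formulas,
$$\|\mathcal T_i\|\le C\|P_i\|\le C4^be^{\mathfrak m(a_i-\lambda)} .$$

Otherwise, let $d$ be the largest $d_i(\lambda)$ over the internal links of $I$. The sum of $\delta_i+\tau$ over these links is at most $c_2d$. Thus Lemma A.4 applies, and $d\ge\tau/c_2$ gives $b\log(C/d)\le C\log(e+1/\tau)$. ∎
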